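# On the Generalized Proximal Point Algorithm for Operators without Zeroes: Escape to Infinity and Dense Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eckstein and Bertsekas proved that their generalized proximal point algorithm produces an unbounded sequence when applied to a maximal monotone operator without zeroes. They assumed stepsizes bounded away from zero, relaxation factors in a compact subinterval of $(0,2)$, and summable errors. We prove a lower bound on the distance between two exact iterates, and deduce that under the same assumptions the sequence tends to infinity in norm, in every Hilbert space. The upper restriction on the relaxation factors cannot be weakened: for *every* sequence of factors with upper limit 2, there are a Lipschitz convex function on $\ell^2$ and increasing stepsizes for which the exact iterates are dense in $\ell^2$. If the factors $\rho_k$ lie in a compact subinterval of $(0,2)$, or if the stepsizes $c_k$ are bounded above, then escape to infinity holds for all operators without zeroes, on all Hilbert spaces, exactly when $\sum\rho_k(2-\rho_k)c_k^2=\infty$.

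**Key Words:** Monotone Operators, Proximal Point Algorithm, Over-Relaxation, Method of Multipliers

## 1. Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$, with resolvents $J_{cT}=(I+cT)^{-1}$. The *generalized proximal point algorithm* of Eckstein and Bertsekas (1989) is the recursion

$$z^{k+1}=(1-\rho_k)z^k+\rho_kw^k,\qquad \|w^k-J_{c_kT}(z^k)\|\le\varepsilon_k, \tag{PP}$$

where $c_k>0$ and $0<\rho_k<2$. It joins the variable stepsizes of Rockafellar (1976a) to the relaxation factors of Gol'shtein and Tret'yakov (1979). Theorem 3 of Eckstein and Bertsekas assumes

$$\inf_k c_k>0,\qquad \Delta_1=\inf_k\rho_k>0,\qquad \Delta_2=\sup_k\rho_k<2,\qquad \sum_k\varepsilon_k<\infty. \tag{H}$$

It asserts that $\{z^k\}$ converges weakly to a zero of $T$ if there is one, and is unbounded otherwise. This paper studies how far the second assertion can be improved.

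An unbounded sequence may return to a fixed ball infinitely often, and Edelstein (1964) showed that orbits of affine isometries of $\ell^2$ can do so. Such behavior has long been excluded when only one of the two features of (PP) is present. For a constant stepsize, see the theory of averaged maps in Baillon, Bruck and Reich (1978) and Borwein, Reich and Shafrir (1992), which builds on Pazy (1971). For $\rho_k\equiv1$, see Reich (1977) and Bruck and Reich (1977).

In those cases a residual decreases monotonically, and a bounded subsequence yields a bounded sequence of approximate zeroes. With both features present, the residual need not decrease. Moreover, it is measured at $J_{c_kT}(z^k)$, which can be far from $z^{k+1}$ when $c_k$ is large. We know of no earlier proof that $\|z^k\|\to\infty$ under (H), even for a constant factor $\rho\ne1$.

Our first result is a lower bound for the exact iteration. Put

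$$\sigma_N=\Big(\sum_{k<N}\rho_k(2-\rho_k)c_k^2\Big)^{1/2}.$$

We show that

$$\Big\|J_{\mu T}(z^0)-z^0-\frac{\mu}{\sigma_N}\big(J_{\sigma_NT}(z^0)-z^0\big)\Big\|\le C\,\|z^N-z^0\|\qquad\forall\,\mu\in(0,\sigma_N],$$

where $C$ depends only on an upper bound for $\max_{k<N}c_k/\sigma_N$. Under (H), it depends only on $\Delta_1$ and $\Delta_2$. Thus the algorithm can return close to its starting point only if the curve $\mu\mapsto J_{\mu T}(z^0)$ stays close to its chord. It follows that "unbounded" may be replaced by "tends to infinity in norm" in the theorem of Eckstein and Bertsekas, with no further hypothesis.

We then give examples that mark the limits of this improvement. In convergence theory, the bounds on $\rho_k$ are often replaced by $\sum\rho_k(2-\rho_k)=\infty$, at the price of restricting the stepsizes (see Ouyang 2022 and the survey of Combettes 2024). For escape to infinity with arbitrary stepsizes, the condition $\Delta_2<2$ is necessary. If any subsequence of $\{\rho_k\}$ tends to 2, however sparse the subsequence and however slow the approach, the exact iterates can be dense in $\ell^2$. This happens already for convex minimization with increasing stepsizes.

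The proofs borrow several ideas. Applying a linear filter to monotone data comes from the multiplier method of Zames and Falb (1968) and Willems and Brockett (1968); here the filter must be fitted to an irregular sequence of steps. Lemma 1(ii) is a form of the transportation formula of Burachik, Sagastizábal and Svaiter (1999). Theorem 3 adapts Edelstein's example. Theorem 4 uses the familiar fact that many small projections can turn a vector with little loss of length, which also underlies the example of Hundal (2004).

Section 2 collects facts about monotone operators, and Section 3 constructs the filter. Section 4 proves the lower bound and the escape theorem. Section 5 contains the examples, and Section 6 applies the results to the method of multipliers.

## 2. Monotone Operators

We identify an operator with its graph. For maximal monotone $T$ and $c>0$, the resolvent $J_{cT}$ is defined everywhere and is firmly nonexpansive, and the closure of $\operatorname{im}T$ is convex (Brézis 1973). In particular, $(1-\rho)I+\rho J_{cT}$ is nonexpansive for $0\le\rho\le2$, and fixes every zero of $T$. We write

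$$T_\mu=\mu^{-1}(I-J_{\mu T}),$$

so that $(J_{\mu T}(z),T_\mu z)\in T$ for all $z$.

We call (PP) *exact* if every $\varepsilon_k$ is zero. In that case we put $x^k=J_{c_kT}(z^k)$ and $y^k=T_{c_k}z^k$. Throughout,

$$h_k=\rho_kc_k,\qquad t_k=\sum_{i<k}h_i,\qquad \gamma_k=\rho_k(2-\rho_k)c_k^2=2h_kc_k-h_k^2.$$

Thus $(x^k,y^k)\in T$ and $z^{k+1}=z^k-h_ky^k$. By nonexpansiveness, any sequence obeying (PP) stays within $\sum\rho_k\varepsilon_k$ of the exact sequence with the same starting point.

**Lemma 1.** Let $(x_j,y_j)$ be finitely many points of a maximal monotone operator $T$, and let $s_{ij}=\langle x_i-x_j,y_i-y_j\rangle\ge0$.

(i) If $\sum a_j=0$, then $\langle\sum a_jx_j,\sum a_jy_j\rangle=-\frac12\sum_{i,j}a_ia_js_{ij}$.

(ii) Let $\pi$ be a probability vector, and put $X=\sum\pi_jx_j$, $Y=\sum\pi_jy_j$ and $E=\frac12\sum_{i,j}\pi_i\pi_js_{ij}$. Then

$$\|J_{\mu T}(z)-X\|\le\|X+\mu Y-z\|+\sqrt{\mu E}\qquad\forall\,z\in\mathcal H,\ \mu>0.$$

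**Proof.** Expanding $s_{ij}$ gives (i). It also gives, for $(p,q)\in T$,

$$\langle X-p,Y-q\rangle+E=\sum_j\pi_j\langle x_j-p,y_j-q\rangle\ge0.$$

Take $p=J_{\mu T}(z)$ and $q=(z-p)/\mu$. Then $\|X-p\|^2\le\langle X-p,X+\mu Y-z\rangle+\mu E$, which implies (ii). ■

The next lemma is well known.

**Lemma 2.** Suppose that $T$ is maximal monotone, has no zero, and satisfies $0\in\operatorname{cl}(\operatorname{im}T)$. Then, for every $z$, we have $T_\mu z\to0$ and $\mu\|T_\mu z\|\to\infty$ as $\mu\to\infty$.

**Proof.** If $(p,q)\in T$, then $p=J_{\mu T}(p+\mu q)$, so $\mu\|T_\mu z\|\le2\|z-p\|+\mu\|q\|$. Since $\|q\|$ can be arbitrarily small, $T_\mu z\to0$. Suppose that $J_{\mu T}(z)$ were bounded along a sequence $\mu\to\infty$. A weak cluster point $\bar x$ would then satisfy $\langle p-\bar x,q\rangle\ge0$ for all $(p,q)\in T$. By maximality, $\bar x$ would be a zero. ■

## 3. A Filter for Periodic Sequences

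We will treat a stretch of $N$ iterations as a closed loop plus a correction proportional to $z^N-z^0$. This section develops the calculus needed on the loop. We fix $N\ge1$ and $\Lambda\ge1$, and assume the normalization

$$c_k\le\tfrac14\quad(0\le k<N),\qquad \sigma_N=\frac1{4\Lambda}. \tag{1}$$

Writing $\tau=t_N$, we then have

$$h_k\le\tfrac12,\qquad \gamma_k\le\tfrac12h_k,\qquad \tau\ge\frac1{8\Lambda^2}. \tag{2}$$

The constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\Lambda$. Sequences indexed by $0,\dots,N-1$, including $c_k$ and $\rho_k$, are extended with period $N$, and $t_k$ is computed from the extended sequence. Sums without limits run over one period.

Given a periodic sequence $f$ of scalars or vectors, define its *nodes* $\check f$ to be the periodic solution of

$$\check f_{k+1}=(1-\rho_k)\check f_k+\rho_kf_k.$$

This solution exists and is unique because $|1-\rho_k|<1$. Define $(Df)_k=(f_k-\check f_k)/c_k$. Then $D$ is a real $N\times N$ matrix that annihilates constants, and

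$$f_k=\check f_k+c_k(Df)_k,\qquad \check f_{k+1}=\check f_k+h_k(Df)_k.$$

Consequently $\sum h_k(Df)_k=0$, and

$$\|\check f_{k+1}\|^2-\|\check f_k\|^2+\gamma_k\|(Df)_k\|^2=2h_k\langle f_k,(Df)_k\rangle. \tag{3}$$

Let $\alpha_k=h_k/(1+c_k)\in(0,\frac12]$, and let $\delta_k$ be the unit vector of $\mathbb R^N$ with index $k$ modulo $N$. Let $\{\pi^k\}$ be the periodic solution of

$$\pi^{k+1}=(1-\alpha_k)\pi^k+\alpha_k\delta_k. \tag{4}$$

The recursion over one period is a strict contraction that preserves the probability simplex, so each $\pi^k$ is a probability vector. We denote by $\pi(t)$ the piecewise linear interpolant with $\pi(t_k)=\pi^k$.

**Lemma 3.** The matrices $K=(I+D)^{-1}$ and $\hat K=(I+2D)^{-1}$ exist. The $k$th node of $Kf$ is $\sum_j\pi^k_jf_j$, the $k$th row of $K$ is $(\pi^k+c_k\delta_k)/(1+c_k)$, and

$$\hat K=\sum_{m\ge1}2^{-m}K^m. \tag{5}$$

Both matrices have nonnegative entries and unit row sums, and $\sum_kh_kK_{kj}=\sum_kh_k\hat K_{kj}=h_j$.

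**Proof.** Put $w_k=\sum_j\pi_j^kf_j$ and $F_k=(w_k+c_kf_k)/(1+c_k)$. By (4), $\check F=w$. Hence $(DF)_k=(f_k-w_k)/(1+c_k)$ and $F+DF=f$. This identifies $K$ and shows that its rows are probability vectors. The series (5) therefore converges, and it inverts $2K^{-1}-I=I+2D$. The last assertion follows from $\sum h_k(DF)_k=0$ and (5). ■

Put $P=I-K$ and $\hat P=I-\hat K$. All these matrices are rational functions of $D$, so they commute, and direct calculation gives

$$DK=P,\qquad D\hat K=\tfrac12\hat P,\qquad \hat P=(I+\hat K)P,\qquad D\hat P=\big(D+\tfrac32I+\tfrac12\hat K\big)P^2. \tag{6}$$

The next lemma is the main step. It shows that $\hat P$ preserves monotonicity on average, and that this one average controls the other quantities we need.

**Lemma 4.** Let $(x_j,y_j)$, $0\le j<N$, and $s_{ij}$ be as in Lemma 1, and put

$$Q=\sum_kh_k\langle(\hat Px)_k,(\hat Py)_k\rangle.$$

Then $Q\ge0$, and

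(i) $\sum_kh_k|\langle(Ax)_k,(Ay)_k\rangle|\le38\,Q$ for $A=KP$ and for $A=P^2$;

(ii) $\sum_{i,j}\pi_i(t)\pi_j(t)s_{ij}\lesssim Q$ for every $t\ge0$.

**Proof.** Define the nonnegative numbers

$$S_1=\sum_{k,j}h_k\hat K_{kj}s_{kj},\qquad S_2=\sum_{k,i,j}h_k\hat K_{ki}\hat K_{kj}s_{ij}.$$

Lemma 1(i), applied to each row of $\hat P$, gives $Q=S_1-\frac12S_2$.

Summing (3) and polarizing, we have for scalar sequences $f,f'$

$$\sum_kh_k\big(f_k(Df')_k+f'_k(Df)_k\big)=\sum_k\gamma_k(Df)_k(Df')_k.$$

Take $f=\hat K\delta_i$ and $f'=\hat K\delta_j$ with $i\ne j$. Since $Df=\frac12(\delta_i-f)$ and $Df'=\frac12(\delta_j-f')$, we obtain

$$\tfrac12\big(h_i\hat K_{ij}+h_j\hat K_{ji}\big)-\sum_kh_k\hat K_{ki}\hat K_{kj}\ \ge\ -\tfrac14\big(\gamma_i\hat K_{ij}+\gamma_j\hat K_{ji}\big).$$

By (2), it follows that

$$\sum_kh_k\hat K_{ki}\hat K_{kj}\le\tfrac58\big(h_i\hat K_{ij}+h_j\hat K_{ji}\big).$$

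Multiply by $s_{ij}$ and sum, recalling that $s_{ii}=0$. The result is

$$S_2\le\tfrac54S_1,\qquad\text{and hence}\qquad Q\ge\tfrac38S_1\ge0. \tag{7}$$

By (5), $2K+K^2\le4\hat K$ entrywise. The entries of $KP$ and of $P^2$ are therefore bounded in absolute value by those of $I+4\hat K$. By Lemma 1(i), the sum in (i) is at most $4S_1+8S_2\le14S_1\le38Q$.

For (ii), let $t\in[t_k,t_{k+1}]$, and consider the indices $l$ with $k<l\le k+N$ and $t_l<t_{k+1}+1$. They are distinct modulo $N$, and their weights $h_l$ sum to at least $\min\{1,\tau\}$. From (4) and $1-\alpha_i\ge e^{-2h_i}$, we have entrywise

$$\pi^l\ge e^{-2(t_l-t_k)}\pi(t)\ge e^{-3}\pi(t).$$

By Lemma 3, row $l$ of $\hat K$ is thus at least $\frac25e^{-3}\pi(t)$. Keeping only these rows in $S_2$ and using (2), we get $\sum_{i,j}\pi_i(t)\pi_j(t)s_{ij}\lesssim S_2$. Finally, $S_2\le\frac{10}3Q$ by (7). ■

It remains to estimate the cost of closing the loop. For a vector sequence $f$ and a scalar sequence $\psi$, put

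$$\|f\|_*=\max_k\|\check f_k\|+\Big(\sum_k\gamma_k\|(Df)_k\|^2\Big)^{1/2},\qquad [\psi]=\max_k|\psi_k|+\sum_kh_k|\psi_k|.$$

By Lemma 3, neither $K$ nor $\hat K$ increases $[\,\cdot\,]$. The same holds for the weighted adjoint $\hat K^*$, defined by $(\hat K^*\psi)_j=h_j^{-1}\sum_kh_k\hat K_{kj}\psi_k$.

**Lemma 5.** For all $f$ and $\psi$,

$$\sum_kh_k|\psi_k|\big(\|f_k\|+c_k\|(Df)_k\|\big)\le5\,[\psi]\,\|f\|_*.$$

**Proof.** If $\rho_k\ge1$, then $c_k\|(Df)_k\|\le\|\check f_{k+1}-\check f_k\|\le2\|f\|_*$. If $\rho_k<1$, then $h_kc_k\le\gamma_k$. Applying the Cauchy–Schwarz inequality to the indices of the second kind, and using $\sum\gamma_k\le1$, we find

$$\sum_kh_k|\psi_k|\,c_k\|(Df)_k\|\le2[\psi]\,\|f\|_*.$$

Now use $\|f_k\|\le\|\check f_k\|+c_k\|(Df)_k\|$. ■

**Lemma 6.** Let $\theta_k=(t_k+c_k)/\tau$ for $0\le k<N$, and let $A$ be one of $\hat P$, $KP$, $P^2$. Then $[A\theta]\lesssim1$, and

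$$\Big\|\sum_{k=0}^{m-1}h_k(A\theta)_k(Df)_k\Big\|\lesssim\|f\|_*\qquad\forall\,f,\quad 0\le m\le N.$$

**Proof.** The nodes of $K\theta$ form the periodic solution of $w_{k+1}=(1-\alpha_k)w_k+\alpha_k\theta_k$. For $0\le k\le N$, this solution is

$$w_k=\frac{t_k-1}{\tau}+q_k,\qquad\text{where}\quad q_{k+1}=(1-\alpha_k)q_k,\quad q_0-q_N=1.$$

Here $0<q_k\le q_0\le(1-e^{-4\tau/5})^{-1}\lesssim1$. Furthermore,

$$(P\theta)_k=(DK\theta)_k=\frac1\tau-\frac{q_k}{1+c_k},\qquad \sum_k\frac{h_kq_k}{1+c_k}=q_0-q_N=1.$$

Thus $[P\theta]\lesssim1$. Since $\hat P=(I+\hat K)P$ and $P^2=P-KP$, the first assertion follows.

Each $A$ is a linear combination of $I,K,K^2,\hat K$, so it suffices to prove the second assertion for each of these four matrices $B$. We write

$$(B\theta)_k=\vartheta_k+c_k\psi_k,\qquad \vartheta_{k+1}-\vartheta_k=h_k\psi_k\qquad(0\le k<N).$$

For $B=I$, take $\vartheta_k=t_k/\tau$ and $\psi_k=1/\tau$. In the other cases, let $\vartheta$ be the nodes of $B\theta$, so that $\psi$ is $P\theta$, $KP\theta$ or $\frac12\hat P\theta$. In all cases $[\psi]\lesssim1$ and $\max_k|(B\theta)_k|\lesssim1$, whence $\max_k|\vartheta_k|\lesssim1$. The sum to be estimated equals

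$$\sum_{k=0}^{m-1}\vartheta_k(\check f_{k+1}-\check f_k)+\sum_{k=0}^{m-1}h_kc_k\psi_k(Df)_k.$$

Summation by parts bounds the first term by $(2\max_k|\vartheta_k|+[\psi])\|f\|_*$. Lemma 5 bounds the second. ■

## 4. A Lower Bound on the Displacement

We can now prove the inequality announced in the introduction.

**Theorem 1.** For each $\Lambda\ge1$ there is a constant $C(\Lambda)$ with the following property. Let $T$ be maximal monotone on a Hilbert space, and let $z^0,\dots,z^N$ obey the exact recursion (PP), with $N\ge1$ and $\max_{k<N}c_k\le\Lambda\sigma_N$. Then

$$\|z^N-z^0\|\ \ge\ \frac1{C(\Lambda)}\,\sup_{0<\mu\le\sigma_N}\mu\,\|T_\mu z^0-T_{\sigma_N}z^0\|. \tag{8}$$

**Proof.** Replacing $T$ by $bT$, and dividing the stepsizes and $\mu$ by $b$, changes neither the iterates nor the two sides of (8). Taking $b=4\Lambda\sigma_N$, we may assume (1).

Let $g=z^N-z^0$. Regard $x=(x^0,\dots,x^{N-1})$ and $y=(y^0,\dots,y^{N-1})$ as periodic sequences, and put

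$$\tilde x=x-\theta g,\qquad u=P^2\tilde x.$$

The nodes of $\tilde x$ are $z^k-(t_k/\tau)g$ for $0\le k\le N$, so $D\tilde x=-y-g/\tau$. Let $Q$ be as in Lemma 4. We first show that

$$\|u\|_*\lesssim\|g\|,\qquad Q\lesssim\|g\|^2. \tag{9}$$

Let $A$ be one of $\hat P,KP,P^2$, and let $f=A\tilde x$. Since $A$ commutes with $D$ and annihilates constants, $Df=-Ay$. Identity (3) becomes

$$\|\check f_{k+1}\|^2-\|\check f_k\|^2+\gamma_k\|(Df)_k\|^2=-2h_k\langle(Ax)_k,(Ay)_k\rangle-2h_k(A\theta)_k\langle g,(Df)_k\rangle. \tag{10}$$

We use it once for each choice of $A$.

For $A=\hat P$, (6) gives $Df=Du+\frac32u+\frac12\hat Ku$. Put $\psi=\hat P\theta$ and sum (10) over a period. By Lemmas 5 and 6,

$$Q\le\|g\|\,\Big\|\sum_kh_k\psi_k(Du)_k+\sum_kh_k\big(\tfrac32\psi+\tfrac12\hat K^*\psi\big)_ku_k\Big\|\lesssim\|g\|\,\|u\|_*. \tag{11}$$

For $A=KP$, we have $Df=u$. Summing (10), and using (11) and Lemmas 4(i), 5 and 6, we obtain

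$$\sum_k\gamma_k\|u_k\|^2\lesssim\|g\|\,\|u\|_*. \tag{12}$$

For $A=P^2$, we have $f=u$. Sum (10) first over a period, and then over $0\le k<m$, where $m\le N$. By (11) and Lemmas 4(i) and 6,

$$\sum_k\gamma_k\|(Du)_k\|^2\lesssim\|g\|\,\|u\|_*,\qquad \big|\,\|\check u_m\|^2-\|\check u_0\|^2\big|\lesssim\|g\|\,\|u\|_*. \tag{13}$$

Since $\check u_k=u_k-c_k(Du)_k$, (12) and (13) give $\sum\gamma_k\|\check u_k\|^2\lesssim\|g\|\,\|u\|_*$. The weights $\gamma_k$ sum to $1/(16\Lambda^2)$, so at least one node satisfies $\|\check u_k\|^2\lesssim\|g\|\,\|u\|_*$. By the second part of (13), every node does. Thus $\|u\|_*^2\lesssim\|g\|\,\|u\|_*$. Together with (11), this proves (9).

Next we show that the filtered trajectory is nearly a straight line for $0\le t\le2$. Let $\mathcal I=\{k\ge0\mid t_k\le2\}$. Each residue modulo $N$ occurs in $\mathcal I$ at most $1+2/\tau$ times, and $\sum_{k\in\mathcal I}h_k\le\frac52$. Lemma 5, with $\psi$ counting these occurrences, gives

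$$\sum_{k\in\mathcal I}h_k\big(\|u_k\|+c_k\|(Du)_k\|\big)\lesssim\|g\|. \tag{14}$$

Put $v=P\tilde x$ and $a=\check v_0$. Since $v=u+Kv$ and $DKv=u$, we have $Dv=Du+u$. Therefore

$$\check v_k-a=\check u_k-\check u_0+\sum_{i=0}^{k-1}h_iu_i,\qquad v_k=\check v_k+c_k\big((Du)_k+u_k\big).$$

The nodes $w_k$ of $K\tilde x=\tilde x-v$ satisfy $w_0=z^0-a$ and $w_{k+1}-w_k=h_kv_k$. Interpolate $\check v$ and $w$ linearly between the times $t_k$. By (9) and (14),

$$\check v(t)=a+O(\|g\|),\qquad w(t)=z^0+(t-1)a+O(\|g\|)\qquad(0\le t\le2).$$

By Lemma 3, $w(t)=\sum_j\pi_j(t)\tilde x_j$. Since $v=KD\tilde x$, we also have $\check v(t)=\sum_j\pi_j(t)(D\tilde x)_j$. As $\theta$ and $1/\tau$ are $O(1)$, it follows that

$$X(t):=\sum_j\pi_j(t)x^j=z^0+(t-1)a+O(\|g\|),\qquad Y(t):=\sum_j\pi_j(t)y^j=-a+O(\|g\|).$$

For $0<\mu\le1$, we thus have $X(1+\mu)+\mu Y(1+\mu)=z^0+O(\|g\|)$. Apply Lemma 1(ii) with the weights $\pi(1+\mu)$. By Lemma 4(ii) and (9), its error term satisfies $E\lesssim\|g\|^2$. We conclude that

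$$J_{\mu T}(z^0)=z^0+\mu a+O(\|g\|),\qquad\text{that is,}\qquad \mu\|T_\mu z^0+a\|\lesssim\|g\|.$$

Using this estimate at $\mu$ and at $\sigma_N$, where $\mu\le\sigma_N\le1$, gives (8). ■

The scale $\sigma_N$ in Theorem 1 cannot be replaced by one of larger order. Take $\mathcal H=\mathbb C$, $c_k=\rho_k=1$, $z^0=1$, and $Tz=-i\omega z$ with $\omega=\tan(2\pi/N)$. Then $\sigma_N=\sqrt N$, and $|z^N-z^0|=1-\cos^N(2\pi/N)\sim2\pi^2/N$. On the other hand, for $s>0$,

$$\frac s2\,|T_{s/2}z^0-T_sz^0|=\frac{s^2\omega^2}{4\,|1-is\omega/2|\,|1-is\omega|}.$$

For $s=\sqrt N$ this is asymptotic to $\pi^2/N$, so the two sides of (8) have the same order. If $s/\sqrt N\to\infty$, its ratio to $|z^N-z^0|$ tends to infinity.

We now apply the bound to operators without zeroes.

**Theorem 2.** Let $T$ be a maximal monotone operator without zeroes on a Hilbert space, and let $\{z^k\}$ obey (PP). Suppose that

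$$\sum_k\rho_k\varepsilon_k<\infty,\qquad \sigma_k\to\infty,\qquad \sup_k\frac{c_k}{\sigma_{k+1}}<\infty.$$

Then $\|z^k\|\to\infty$.

**Proof.** As noted in Section 2, we may assume that the recursion is exact. Choose $\Lambda\ge1$ such that $\max_{k<N}c_k\le\Lambda\sigma_N$ for all $N\ge1$.

Suppose first that $0\notin\operatorname{cl}(\operatorname{im}T)$, and let $v$ be the element of least norm in this closed convex set. Then $\langle v,y^k\rangle\ge\|v\|^2$ for all $k$, so $\|z^N-z^0\|\ge t_N\|v\|$. Since $\sigma_N^2\le2\sum_{k<N}h_kc_k\le2\Lambda\sigma_Nt_N$, we have $t_N\to\infty$.

Now suppose that $0\in\operatorname{cl}(\operatorname{im}T)$. By Lemma 2, $T_{\sigma_N}z^0\to0$. Theorem 1 therefore gives, for each fixed $\mu>0$,

$$\liminf_{N\to\infty}\|z^N-z^0\|\ge\frac{\mu\|T_\mu z^0\|}{C(\Lambda)}.$$

By Lemma 2 again, the right side tends to infinity with $\mu$. ■

**Corollary 2.1.** Let $T$ be maximal monotone, and let $\{z^k\}$ obey (PP) and (H). Then either $\{z^k\}$ converges weakly to a zero of $T$, or $T$ has no zero and $\|z^k\|\to\infty$. In particular, one bounded subsequence implies weak convergence of the whole sequence.

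**Proof.** If $T$ has a zero, apply Theorem 3 of Eckstein and Bertsekas. Otherwise, note that $\gamma_k\ge\Delta_1(2-\Delta_2)c_k^2$. Hence $\sigma_k\to\infty$ and $c_k/\sigma_{k+1}\le(\Delta_1(2-\Delta_2))^{-1/2}$, so Theorem 2 applies. ■

## 5. Sequences That Do Not Escape

We now examine the two conditions that Theorem 2 places on $\sigma_k$, beginning with $\sigma_k\to\infty$.

**Theorem 3.** Suppose that $\sup_kc_k<\infty$ and $\sum_k\gamma_k<\infty$. Then there is a continuous affine monotone operator on $\ell^2$ without zeroes for which the exact sequence starting at $0$ has a bounded subsequence.

**Proof.** If $\{t_k\}$ is bounded, any nonzero constant operator will do. Suppose that $t_k\to\infty$. Regard complex $\ell^2$ as a real Hilbert space, and let

$$(Tx)_n=-i\omega_n(x_n-1),$$

where the numbers $\omega_n\in(0,2^{-n}]$ are still to be chosen. This operator is continuous and monotone, hence maximal. It has no zero, since $(1,1,\dots)\notin\ell^2$. The iterates are $z_n^k=1-\Phi_k(\omega_n)$, where

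$$\Phi_k(\omega)=\prod_{j<k}\frac{1+i(\rho_j-1)c_j\omega}{1-ic_j\omega}.$$

The $j$th factor has squared modulus $1-\gamma_j\omega^2/(1+c_j^2\omega^2)$. Hence $0\le1-|\Phi_k(\omega)|\le G\omega^2$, where $G=\sum_{j\ge0}\gamma_j$. An argument of $\Phi_k(\omega)$ is

$$\phi_k(\omega)=\sum_{j<k}\big(\arctan(c_j\omega)-\arctan((1-\rho_j)c_j\omega)\big).$$

Let $\bar\omega=1/(2\sup_jc_j)$. For $0<\omega<\bar\omega$, the function $r\mapsto r/(1+r^2c_j^2\omega^2)$ has derivative at least $\frac13$ on $[-1,1]$. It follows that $\phi_k'(\omega)\ge t_k/3$.

Given an infinite set $\mathcal N$ of indices, $\eta>0$, and $m$, the set

$$\bigcup_{k\in\mathcal N,\ k\ge m}\{\omega\in(0,\bar\omega)\mid|e^{i\phi_k(\omega)}-1|<\eta\}$$

is therefore open and dense in $(0,\bar\omega)$. By Baire's theorem, there are arbitrarily small $\omega>0$ such that $|e^{i\phi_k(\omega)}-1|<\eta$ for infinitely many $k\in\mathcal N$.

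Let $\mathcal N_0$ contain all indices. At stage $n$, choose $\omega_n\le2^{-n}$ so that $|e^{i\phi_k(\omega_n)}-1|<2^{-n}$ holds for all $k$ in an infinite set $\mathcal N_n\subseteq\mathcal N_{n-1}$. By taking $\omega_n$ small, make it hold also for the previously chosen indices $k_1,\dots,k_{n-1}$. Then choose $k_n\in\mathcal N_n$ larger than those indices. For all $m$ and $n$, we obtain $|z_n^{k_m}|\le2^{-n}+4^{-n}G$. Thus $\{z^{k_m}\}$ is bounded. ■

**Corollary 3.1.** Suppose that $0<\inf\rho_k\le\sup\rho_k<2$, or that $\sup c_k<\infty$. Then the following are equivalent:

(a) For every maximal monotone operator without zeroes on a Hilbert space, every sequence obeying (PP) with summable errors tends to infinity in norm.

(b) $\sum_k\rho_k(2-\rho_k)c_k^2=\infty$.

**Proof.** Under either hypothesis, $c_k/\sigma_{k+1}$ is bounded, so (b) implies (a) by Theorem 2. If (b) fails, then $\{c_k\}$ is bounded under either hypothesis, and Theorem 3 applies. ■

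In the first case, (b) reduces to $\sum c_k^2=\infty$, the condition under which Brézis and Lions (1978) proved weak convergence of the unrelaxed method when a zero exists.

We turn to relaxation factors that approach 2. Here we construct the sequence first and the operator afterwards. Given points $z^0,\dots,z^m$ in real $\ell^2$, put

$$u^k=(z^{k+1}-z^k)/\rho_k,\qquad x^k=z^k+u^k,\qquad M_{kl}=\langle x^l-x^k,u^k\rangle.$$

Call this finite sequence *admissible* if $M_{kl}>0$ for all $k<l<m$, and some $d\ne0$ satisfies $\langle d,u^k\rangle>0$ for all $k<m$. Call an extension of it *remote* if $M_{kl}\ge1$ whenever $k<m\le l$ and $M_{kl}$ is defined. A remote extension of a remote extension is again remote.

The next lemma steers the sequence to any target. It follows a large half circle in a new plane, and then crosses back along the diameter in one step whose relaxation factor is close to 2.

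**Lemma 7.** Suppose that $\limsup\rho_k=2$. For every $a\in\ell^2$ and $\eta>0$, every admissible sequence has a remote admissible extension whose last point is within $4\eta$ of $a$.

**Proof.** Appending one step with $x^m=Rd$, for large $R$, gives a remote admissible extension. By repeating this operation, we may assume that $\rho_m>1$.

Let $W$ be the span of $z^0,\dots,z^m,a,d$. Choose a plane, identified with $\mathbb C$, and a unit vector $e$, orthogonal to each other and to $W$. We will append $z^{m+1},\dots,z^{j+1}$, where $j$ is a large index with $\rho_j\ge\frac32$. We specify their components in $W$, in the plane, and along $e$ in turn.

*Components in $W$.* Give $z^{m+1},\dots,z^j$ the component $Rd$, and give $z^{j+1}$ the component $a$. The components of $x^m$, of $x^l$ for $m<l<j$, and of $x^j$ are then, respectively,

$$z^m+\frac{Rd-z^m}{\rho_m},\qquad Rd,\qquad \frac{a+(\rho_j-1)Rd}{\rho_j}.$$

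For $k<m$ we have $u^k\in W$ and $\langle d,u^k\rangle>0$. We may therefore fix $R$, independently of $j$, so large that the extension is remote whatever its other components are.

The contribution of $W$ to $M_{kl}$ is zero for $m<k<l\le j$. Its contribution to $M_{ml}$ is nonnegative for $m<l<j$, because $\rho_m>1$. Its contribution to $M_{mj}$ is at least $-B$, for some constant $B$ independent of $j$.

*Components in the plane.* Fix $L>2\eta$ with $\eta L>B$. We write the planar components of $z^k$ and $x^k$ as $\zeta_k-L$ and $\xi_k-L$. Thus $\zeta_m=L$ and $\zeta_{k+1}=(1-\rho_k)\zeta_k+\rho_k\xi_k$. For an angle $s\in(0,\pi/4)$, set

$$\xi_m=L-\eta,\qquad \xi_k=(e^{is}\cos s)\,\zeta_k\quad(m<k<j),\qquad \xi_j=-\eta.$$

Then $\zeta_{m+1}=L-\rho_m\eta>0$. For $m<k<j$, we have

$$\xi_k-\zeta_k=i(\tan s)\,\xi_k,\qquad \zeta_{k+1}=\chi_k\zeta_k,\qquad \chi_k=e^{is}\big(\cos s+i(\rho_k-1)\sin s\big).$$

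These factors satisfy

$$|\chi_k|^2=1-\rho_k(2-\rho_k)\sin^2s,\qquad 2s>\arg\chi_k\ge\operatorname{Im}\chi_k=\rho_k\sin s\cos s.$$

Since $\sum\rho_k=\infty$, the intermediate value theorem gives, for each large $j$, an angle $s\in(0,\pi/4)$ such that

$$s+\sum_{m<k<j}\arg\chi_k=\pi.$$

With this choice, the arguments of $\xi_{m+1},\dots,\xi_j$ increase strictly from $s$ to $\pi$. For $m<k<l\le j$, the planar contribution to $M_{kl}$ is

$$(\tan s)\,|\xi_k|\,|\xi_l|\,\sin(\arg\xi_l-\arg\xi_k)>0.$$

The planar contribution to $M_{ml}$ is $\eta(L-\eta-\operatorname{Re}\xi_l)$. For $m<l<j$ it is positive, since $|\xi_l|\le L-\rho_m\eta$. For $l=j$ it equals $\eta L>B$. Thus $M_{kl}>0$ for all $k<l\le j$.

Now let $j\to\infty$ through indices with $\rho_j\to2$. Since $\sin s\cos s\sum_{m<k<j}\rho_k\le\pi$, we have $s\to0$ and

$$1\ge\prod_{m<k<j}|\chi_k|^2\ge1-2\pi\tan s\to1.$$

Hence $\zeta_j\to-(L-\rho_m\eta)$ and $\zeta_{j+1}-L\to-(\rho_m+2)\eta$. We may therefore fix $j$ so that $\|z^{j+1}-a\|<4\eta$.

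*Components along $e$.* Add $\kappa e$ to each of $u^m,\dots,u^j$, and recompute the points. For small $\kappa>0$, the finitely many strict inequalities just proved remain true, and remoteness is unaffected. For large $\lambda$, the vector $d+\lambda e$ has a positive inner product with each of $u^0,\dots,u^j$. The extension is thus admissible. ■

**Theorem 4.** Let $\{\rho_k\}\subseteq(0,2)$ satisfy $\limsup\rho_k=2$. Then there are a nonnegative, 1-Lipschitz convex function $f$ on $\ell^2$ without a minimizer, and increasing stepsizes $c_k\ge1$, such that the exact sequence (PP) for $T=\partial f$ and $z^0=0$ is dense in $\ell^2$. The stepsizes may be taken to exceed any prescribed sequence.

**Proof.** Let $\{a^n\}$ be dense in $\ell^2$. Starting from the single point $z^0=0$, apply Lemma 7 successively with $a=a^n$ and $\eta=1/n$. The resulting sequence $\{z^k\}$ is dense. For each $k$, the numbers $M_{kl}$ with $l>k$ are positive, and all but finitely many are at least 1. Thus $\beta_k=\inf_{l>k}M_{kl}>0$.

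Choose the stepsizes recursively, increasing and as large as prescribed, so that $c_k\ge\max\{1,\|u^k\|\}$ and

$$\frac{\beta_k+\|u^k\|\,\|x^l-x^k\|}{c_k}\le\frac{\beta_l}{c_l}\qquad\forall\,l<k. \tag{15}$$

Define

$$f_k(x)=\frac{\beta_k-\langle x-x^k,u^k\rangle}{c_k},\qquad f(x)=\max\Big\{0,\ \sup_kf_k(x)\Big\}.$$

For $k<l$ we have $f_k(x^l)\le0$, by the definition of $\beta_k$. For $k>l$ we have $f_k(x^l)\le\beta_l/c_l$, by (15). Hence $f(x^l)=f_l(x^l)=\beta_l/c_l$. As a supremum of 1-Lipschitz affine functions that is finite at one point, $f$ is finite, convex and 1-Lipschitz.

Moreover, $-u^l/c_l\in\partial f(x^l)$. Since $z^l=x^l-u^l$, this means that $x^l=J_{c_l\partial f}(z^l)$. Thus $\{z^k\}$ obeys the exact recursion. If $f$ had a minimizer, the distance from $z^k$ to it would be nonincreasing, which is impossible for a dense sequence. ■

The factors in Theorem 4 may equal 1 outside an arbitrarily sparse infinite set of indices. Combining the theorem with Corollary 2.1 gives the exact threshold.

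**Corollary 4.1.** Let $\{\rho_k\}\subseteq(0,2)$ be bounded away from zero. Then the following are equivalent:

(a) For every maximal monotone operator without zeroes on a Hilbert space, and all stepsizes bounded away from zero, every sequence obeying (PP) with summable errors tends to infinity in norm.

(b) $\sup_k\rho_k<2$.

The last hypothesis of Theorem 2 is also sharp, in the following sense.

**Corollary 4.2.** For any unbounded sequence $\Lambda_k\ge1$, Theorem 2 becomes false if boundedness of $c_k/\sigma_{k+1}$ is replaced by $c_k/\sigma_{k+1}\le\Lambda_k$.

**Proof.** Apply Theorem 4 with $\rho_k=1+(1-\Lambda_k^{-2})^{1/2}$ and $c_k\ge\Lambda_k$. Then $\gamma_k=c_k^2/\Lambda_k^2\ge1$, so $\sigma_k\to\infty$ and $c_k\le\Lambda_k\sigma_{k+1}$. ■

These results do not classify every pair of parameter sequences. For unbounded stepsizes, we have not determined whether $\inf\rho_k>0$ can be weakened to $\sum\rho_k=\infty$. Theorem 4 also uses infinitely many dimensions, and we make no claim about its finite-dimensional analogue.

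## 6. A Special Case: The Method of Multipliers

Douglas–Rachford splitting corresponds to $c_k\equiv1$, where the earlier theory of averaged maps applies. Variable stepsizes and relaxation occur together in the method of multipliers. Consider the problem

$$\text{minimize }\varphi(x)\quad\text{subject to}\quad Mx=b, \tag{P}$$

where $\varphi$ is closed, proper and convex, and $M$ is a bounded linear map between Hilbert spaces. Its dual function is $d(p)=\inf_x\{\varphi(x)+\langle p,Mx-b\rangle\}$. The relaxed method of multipliers is

$$x^{k+1}\in\arg\min_x\Big\{\varphi(x)+\langle p^k,Mx-b\rangle+\frac{c_k}2\|Mx-b\|^2\Big\},\qquad p^{k+1}=p^k+\rho_kc_k(Mx^{k+1}-b),$$

where we assume that the minima are attained.

**Theorem 5.** (i) Suppose that $0<\inf\rho_k\le\sup\rho_k<2$ and $\sum c_k^2=\infty$. If $d$ has no maximizer, then $\|p^k\|\to\infty$.

(ii) Suppose that $\{\rho_k\}\subseteq(0,2)$ and $\limsup\rho_k=2$. Then there are a problem (P) on $\ell^2$, with an optimal solution and no duality gap, and increasing penalties $c_k\ge1$, for which the multipliers starting from $p^0=0$ are dense in $\ell^2$.

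**Proof.** We use the identification of Rockafellar (1976b). Put $\bar p^k=p^k+c_k(Mx^{k+1}-b)$. By its optimality condition, $x^{k+1}$ minimizes $\varphi+\langle\bar p^k,M\,\cdot\,\rangle$. Hence the closed convex function $-d$ is proper, and $b-Mx^{k+1}\in\partial(-d)(\bar p^k)$. Thus $\{p^k\}$ obeys the exact recursion (PP) for $T=\partial(-d)$, and (i) follows from Corollary 3.1.

For (ii), take $f$ and $\{c_k\}$ from Theorem 4, and let $\varphi(x)=f^*(-x)$, $M=I$ and $b=0$. Then $d=-f$, and each subproblem is strongly convex and so has a minimizer. The only feasible point is $0$, and its value $\varphi(0)=-\inf f=\sup d$ is finite. The multipliers are the dense sequence of Theorem 4. ■
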